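# Genuine superlinear convergence at polynomial arithmetic cost for monotone polynomial complementarity problems of fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear complementarity problem (NCP) in $n$ variables whose mapping is polynomial of fixed degree and monotone on the whole space. If the problem is solvable, a proximal point algorithm reduces the natural residual below $\varepsilon$ with $\mathrm{poly}(n)(\log\log(M/\varepsilon))^2$ unit-cost arithmetic operations and $\mathrm{poly}(n)\log\log(M/\varepsilon)$ linear programs with $O(n)$ variables and constraints. Here $M$ bounds the coefficients, the initial point and one solution. With the recent strongly polynomial algorithms for linear programming, the first bound covers all the work. No error bound, strict complementarity, local uniqueness or symmetry of the Jacobian is assumed. For the corresponding systems of equations, $\mathrm{poly}(n)\log\log(M/\varepsilon)$ operations suffice and no linear program is needed. For integer coefficients of $\tau$ bits, solvability of the NCP and the degenerate indices of its least-norm solution are determined exactly with $\mathrm{poly}(n)(\log\tau)^2$ operations and linear programs.

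**Key words:** Nonlinear complementarity problem, monotone polynomial mapping, proximal point algorithm, genuine superlinear convergence, arithmetic complexity.

**AMS:** 47H05, 65Y20, 90C33

## 1 Introduction

Given $F:R^n\to R^n$, the nonlinear complementarity problem asks for a vector $x$ satisfying

$$\mathrm{NCP}(F):\qquad x\ge0,\quad F(x)\ge0,\quad\langle x,F(x)\rangle=0 .$$

In this paper $F$ is monotone on all of $R^n$, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. Its components are polynomials of degree at most $d$, where $d$ is fixed and $n$ is not.

The proximal point algorithm (PPA) [12] replaces NCP($F$) by a sequence of strongly monotone problems. Fast convergence of its iterates says little about efficiency, because the work may have moved into the subproblems. Yamashita and Fukushima [18] therefore asked for *genuine* superlinear convergence, in which that work is counted. They obtained it without local uniqueness, assuming a Lipschitz error bound and strict complementarity at the limit. Dan, Yamashita and Fukushima [6] removed strict complementarity by identifying the degenerate indices asymptotically [17]. Lee and Wright [8] treat proximal Newton methods under Hölder error bounds with exponent above $1/2$. These theorems exclude even $F(x)=x^3$, and they give no bound, polynomial in the dimension, on the work done before the fast phase begins.

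Global bounds have had other limitations. Ellipsoid methods [10] are polynomial in $n$ and $\log(1/\varepsilon)$, which corresponds to linear convergence. The same holds for the algorithm of Slot, Steurer and Wiedmer [14] for convex polynomial programming. Renegar's algebraic method [11] depends on the accuracy only through $\log\log(1/\varepsilon)$, but it is exponential in $n$. For linear programming, an operation count depending polynomially on the dimension alone was obtained very recently; see [15].

We prove a bound that is polynomial in both $n$ and $\log\log(1/\varepsilon)$ for every solvable problem of the above class. From any initial point, our PPA reaches $\|\min\{x,F(x)\}\|\le\varepsilon$ after

$$\mathrm{poly}(n)\,\bigl(\log\log(M/\varepsilon)\bigr)^2$$

arithmetic operations and $\mathrm{poly}(n)\log\log(M/\varepsilon)$ linear programs (Theorem 5.1). The number $M$ bounds the coefficients, the initial point and one solution. No condition number appears. For integer data, the degenerate indices of the least-norm solution are found exactly with polynomially many operations and linear programs (Theorem 5.2). These are results in the unit-cost model, not bounds on bit complexity. The exponents depend on $d$ and are large, and we make no claim of practical efficiency.

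Nonsymmetric Jacobians cause a difficulty that is absent from convex minimization. The mapping

$$F(x)=(x_1^3/3,\ x_2+x_1^2)$$

satisfies $\langle v,F'(x)v\rangle=(x_1v_1+v_2)^2$. It is strictly monotone, although the symmetric part of its Jacobian is singular everywhere. For the gradient of a convex polynomial this is impossible [14]. Our analysis therefore follows the skew-symmetric part as well.

The proof has two parts. First we magnify a monotone polynomial equation around its solution. Away from $O(n^2)$ critical scales, the magnified equation is almost self-similar. The center of the similarity can be computed by linear algebra, and this lets us cross many scales in one step. Next we reduce NCP to such equations. We keep upper bounds on $x_i$ and $F_i(x)$ at the solution, guess that the bounds which have just decreased will decrease again, and test the guess by linear programming. Wrong guesses are paid for by a logarithmic potential.

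Several ingredients have earlier sources. Long steps between a bounded number of critical scales go back to Vavasis and Ye [16]. Proposition 2.1 is a quantitative, nonsymmetric relative of Schulz's normal form for convex functions of finite type [13]. The step control resembles quadratic interval refinement [1]. The test in Section 4 combines the maximal central path of [2] with enlargements of monotone operators [5].

Section 2 develops the geometry of monotone polynomial mappings. Sections 3 and 4 solve strongly monotone equations and complementarity problems, respectively. Section 5 gives the PPA and the main theorems.

We use the Euclidean norm for vectors and the spectral norm for matrices. For a polynomial with scalar, vector or matrix values, $\|\cdot\|$ is the Euclidean norm of its coefficients. Minima and absolute values of vectors are componentwise, and $\log$ has base 2.

## 2 Preliminaries

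### 2.1 Conventions and known results

An *operation* is an exact addition, subtraction, multiplication, division or comparison of real numbers. We fix an even integer $D\ge\max\{d+2,4\}$ and put $L:=D!$. Constants in $O(\cdot)$ depend only on $D$, and $\mathrm{poly}(n)$ means $(2n)^{O(1)}$.

We write $a\lesssim b$ if $a\le(2n)^Cb$, where $C$ depends only on $D$ and on the exponents implicit in the hypotheses. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and $O_n(\delta)$ for an object of norm $\lesssim\delta$.

The algorithms contain three constants $K_0,K_1,K$. They are powers of 2 of size $\mathrm{poly}(n)$, chosen sufficiently large in this order. **No exponent hidden in $\lesssim$ depends on $K$.** Thus, for example, $a\lesssim K^{-1/D}$ implies $a\le1$. Only finitely many requirements of this kind are imposed on $K$.

Let $\Lambda:=\{\alpha\in Z^n_+\mid\sum_i\alpha_i\le D\}$. For a polynomial $f$ of degree at most $D$, Newton's interpolation formula $f(y)=\sum_{\alpha\in\Lambda}\Delta^\alpha f(0)\binom y\alpha$, applied to $f$ and to $f(\cdot/D)$, gives

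$$\|f\|\asymp\max_{\alpha\in\Lambda}|f(\alpha)|\asymp\max_{\|y\|\le1}|f(y)|.\tag{1}$$

Differentiation, and substitution of $u+Ry$ for $y$ with $\|u\|,\|R\|\lesssim1$, multiply the norm by a factor $\lesssim1$. On this range the substituted polynomial is Lipschitz in $(u,R)$ with constant $\lesssim\|f\|$. We use these facts freely.

For a point $x^k$ and $c_k>0$, put

$$F^k(x):=F(x)+c_k(x-x^k),$$

and let $P_k(x^k)$ be the unique solution of NCP($F^k$). The mapping $P_k$ is nonexpansive and fixes the solutions of NCP($F$).

**Theorem 2.1** ([12, Theorem 1]) *If NCP($F$) is solvable, $\{c_k\}$ is bounded and $\sum_k\|x^{k+1}-P_k(x^k)\|<\infty$, then $\{x^k\}$ converges to a solution. The same holds for the equation $F(x)=0$, with $P_k(x^k)$ the zero of $F^k$.* □

**Theorem 2.2** ([15], where the first such algorithm is credited to OpenAI, 2026) *There is a deterministic algorithm that solves a linear program with real data exactly, or finds it infeasible or unbounded, with a number of arithmetic operations polynomial in the numbers of variables and constraints.* □

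Our theorems count linear programs separately. Theorem 2.2 serves only to convert that count into operations.

### 2.2 Monotone polynomial mappings

Let $G$ be a monotone polynomial mapping of degree at most $D-1$. Define

$$h(y):=\tfrac12\bigl(G'(y)+G'(y)^T\bigr),\qquad H:=\frac1{|\Lambda|}\sum_{\alpha\in\Lambda}h(\alpha),\qquad\sigma(u,v):=\langle G(u+v)-G(u),v\rangle .$$

Let $S$ be the skew-symmetric part of $G'(0)$, and define the *reduced mapping* $\bar G$ by

$$G(y)=G(0)+Sy+\bar G(y).$$

The mappings $G$ and $\bar G$ have the same $h$ and $\sigma$. We have $\bar G'(0)=h(0)$ and the classical identity $\partial_j\partial_kG_i=\partial_jh_{ik}+\partial_kh_{ij}-\partial_ih_{jk}$. Since $h(y)\succeq0$, it follows from (1) that

$$\|\bar G\|\asymp\|h\|\asymp\|H\|,\qquad\langle v,Hv\rangle\asymp\|\langle v,h(\cdot)v\rangle\|.\tag{2}$$

No bound on $S$ will be available.

Let $\sigma_m(u,\cdot)$, $2\le m\le D$, be the homogeneous parts of $\sigma(u,\cdot)$. The polynomial $r\mapsto\sigma(u,rv)$ is nonnegative and nondecreasing on $[0,1]$. Hence $\sigma(u,v)\asymp\max_m|\sigma_m(u,v)|$, and for all real $r$,

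$$\min\{r^2,r^D\}\,\sigma(u,v)\lesssim\sigma(u,rv)\lesssim\max\{r^2,r^D\}\,\sigma(u,v).\tag{3}$$

The next lemma shows that flatness along one segment propagates to all parallel segments.

**Lemma 2.1** *Suppose that $\|h\|\lesssim1$, $\|v\|=1$, $0<\delta\le1$ and $\sigma(0,v)\lesssim\delta^D$. Then $\|h(\cdot)v\|\lesssim\sqrt\delta$ and $\|\partial_vh\|\lesssim\sqrt\delta$.*

**Proof.** We may assume $G=\bar G$. Put $f(y):=\langle G(y),v\rangle$. For $\|y\|\le1$ and $r=\pm1/\delta$, monotonicity at the points $rv$ and $y$, together with (3), gives

$$rf(y)+\langle G(rv),y\rangle\le\sigma(0,rv)+\sigma(0,y)\lesssim1 .$$

So there are linear forms $l_\pm$ with $l_--O_n(\delta)\le f\le l_++O_n(\delta)$ on the unit ball. The ball is symmetric, so $\|l_+-l_-\|\lesssim\delta$, and hence $\|f-l_+\|\lesssim\delta$. Therefore, on the unit ball,

$$\langle v,h(y)v\rangle=\partial_vf(y)=f(v)+O_n(\delta)=\sigma(0,v)+O_n(\delta)\lesssim\delta .$$

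Positive semidefiniteness yields $\|h(\cdot)v\|\lesssim\sqrt\delta$. Finally, $\partial_vG=2h(\cdot)v-\nabla f$ differs from a constant by $O_n(\sqrt\delta)$. Differentiating it gives the second estimate. □

We call $G$ *round* if all eigenvalues of $H$ are $\asymp1$.

**Lemma 2.2** *Let $G$ be round and $\|u\|\lesssim1$.*

(a) *$G(u+\cdot)$ is round, and so is $R^TG(R\,\cdot)$ if $\|R\|,\|R^{-1}\|\lesssim1$.*

(b) *$\sigma(u,v)\gtrsim\min\{\|v\|^2,\|v\|^D\}$ for all $v$.*

(c) *If $\|R^T\bar G(R\,\cdot)\|\lesssim1$, then $\|R\|\lesssim1$.*

**Proof.** Item (a) follows from (2). In (b) we may take $u=0$ by (a), and $\|v\|=1$ by (3). If $\sigma(0,v)\le\delta^D$ with $0<\delta\le1$, Lemma 2.1 gives $1\lesssim\langle v,Hv\rangle\lesssim\sqrt\delta$. Thus $\sigma(0,v)\gtrsim1$. In (c) we have $\sigma(0,Rv)\lesssim1$ for unit vectors $v$, so (b) applies. □

### 2.3 Frames

In the rest of Section 2, $F$ is strongly monotone and has degree at most $D-1$. A *frame* is a triple $(x,A,t)$ consisting of a center $x$, a nonsingular matrix $A$ and a level $t>0$. Its mapping is

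$$G(y):=t^{-1}A^TF(x+Ay).$$

The symbols $h,H,\sigma,S,\bar G$ refer to this mapping, and the frame is round if $G$ is. By Lemma 2.2 (c),

$$\text{if }(x,A,t)\text{ and }(x,AR,t)\text{ are round, then }\|R\|,\|R^{-1}\|\lesssim1.\tag{4}$$

**Procedure 1.** (Rounding)

**Step 1:** Set $A:=A/(1+\|h\|^2)$.

**Step 2:** If $H\succeq I/K_0$, stop. Otherwise find, by symmetric Gaussian elimination, a vector $v$ with $\langle v,Hv\rangle<\|v\|^2/K_0$.

**Step 3:** Set $A:=(1-\frac1{4n})A(I+vv^T/\|v\|^2)$ and return to Step 2.

**Lemma 2.3** *Procedure 1 stops with $\|h\|\le1$ and $H\succeq I/K_0$. In particular, round frames exist for every center and level. If the input is round, Step 3 is executed at most $K$ times.*

**Proof.** Multiplying $A$ by $\lambda\in(0,1]$ multiplies $\|h\|$ by at most $\lambda^2$. So $\|h\|\le1$ after Step 1.

Consider Step 3, with $\|v\|=1$ and $P=vv^T$. By (2), $\sigma(0,v)=\int_0^1\langle v,h(rv)v\rangle dr\lesssim1/K_0$. Lemma 2.1 shows that $(I+P)h(y+Py)(I+P)$ differs from $h(y)$ by a polynomial of norm $\lesssim K_0^{-1/(2D)}$, with an exponent independent of $K_0$. We choose $K_0$ so that this norm is at most $1/(4n)$. Then Step 3 preserves $\|h\|\le1$.

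Step 3 multiplies $|\det A|$ by at least $3/2$, while strong monotonicity and $\|h\|\le1$ keep $A$ bounded. Hence the procedure stops. If the input $A$ is round, every later matrix $AR$ has $\|R\|\lesssim1$ by Lemma 2.2 (c), and the factor in Step 1 is $\gtrsim1$. So there are $O(n\log2n)$ passes. □

### 2.4 Self-similarity between critical levels

A *grading* is a decomposition $R^n=E_2\oplus\cdots\oplus E_D$, with zero summands allowed, whose projections satisfy $\|\Pi_m\|\lesssim1$. With a grading we associate

$$W:=\sum_m\frac{\Pi_m}m,\qquad\Xi:=\begin{pmatrix}W&0\\0&I-W^T\end{pmatrix},\qquad\delta_\lambda:=\sum_m\lambda^{1/m}\Pi_m,$$

and the rescaling $(\mathcal R_\lambda G)(v):=\lambda^{-1}\delta_\lambda^TG(\delta_\lambda v)$.

**Proposition 2.1** *Let $\bar x\in R^n$ and $0<t_-<t_+$. There is a set $\mathcal E$ of $O(n^2)$ levels, containing $t_-$ and $t_+$, with the following property. Suppose that $(\bar x,A,t)$ is round, $t_-\le t\le t_+$, $0<\rho\le1/K$, and the interval $(\rho^Lt,\rho^{-L}t)$ does not meet $\mathcal E$. Then there are a grading and a polynomial mapping $Q$ of degree at most $D-1$ such that*

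(a) *$\mathcal R_\lambda Q=Q$ for all $\lambda>0$, and $\|\bar G-Q\|\lesssim\rho$;*

(b) *$\mathrm{dist}(\Xi z,\mathcal L)\lesssim\rho\|z\|$ for all $z$ in $\mathcal L:=\{(v,-Sv)\mid v\in R^n\}$.*

**Proof.** Conclusions (a) and (b) survive the replacement of $A$ by $AR$ when $\|R\|,\|R^{-1}\|\lesssim1$. Indeed, $E_m$, $Q$ and $\mathcal L$ become $R^{-1}E_m$, $R^TQ(R\,\cdot)$ and $\mathrm{diag}(R^{-1},R^T)\mathcal L$.

*Critical levels of the first kind.* Let $p(v):=\langle F(\bar x+v)-F(\bar x),v\rangle$ have homogeneous parts $p_j$, and put

$$|v|_t:=\max_{2\le j\le D}\bigl(|p_j(v)|/t\bigr)^{1/j}.$$

If $(\bar x,A_t,t)$ is round, then $|v|_t\asymp\|A_t^{-1}v\|$ by Lemma 2.2 (b) and homogeneity. For $2\le m\le D+1$, let $C_m(t)$ consist of $0$ and the vectors for which the maximum is attained at some $j\ge m$. This cone grows with $t$. Let $k_m(t)$ be the largest dimension of a subspace contained in it. Then $k_2=n$, $k_{D+1}=0$, and each $k_m$ has at most $n$ jumps. We put all jump points, and $t_\pm$, into $\mathcal E$.

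Fix a gap $(t_0/(2\Theta),2\Theta t_0)$ between consecutive points chosen so far. Only gaps with $2\Theta\ge K^L$ matter. The numbers $k_m$ are constant on the gap. Passing to a round frame at level $t_0$, we may assume that $\bar x=0$, $t_0=1$, and $F=G$ is round. Then $|v|_1\asymp\|v\|$.

*Two flags.* The definition of $C_m$ gives

$$|v|_{1/\Theta}\le\Theta^{1/m}|v|_1\ \text{ if }v\in C_m(1/\Theta),\qquad|v|_\Theta\le\Theta^{-1/m}|v|_1\ \text{ if }v\notin C_{m+1}(\Theta).$$

The first case holds on some subspace of dimension $k_m$. The second holds for some vector in every subspace of dimension $k_{m+1}+1$.

Let $V_m$ be spanned by right singular vectors of $A_{1/\Theta}^{-1}$ for its $k_m$ smallest singular values. Let $U_m$ be spanned by those of $A_\Theta^{-1}$ for its $n-k_{m+1}$ smallest singular values. The spaces $V_m$ decrease and the spaces $U_m$ increase. By the Courant–Fischer theorem,

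$$|v|_{1/\Theta}\lesssim\Theta^{1/m}\|v\|\quad(v\in V_m),\qquad|u|_\Theta\lesssim\Theta^{-1/m}\|u\|\quad(u\in U_m).\tag{5}$$

Take unit vectors $u\in U_m$ and $v\in V_{m+1}$. By (5), $|p_j(u)|\lesssim\Theta^{-1/D}$ for $j>m$, and $|p_j(v)|\lesssim\Theta^{-1/D}$ for $j\le m$. Since $p(u)\gtrsim1$, the polynomial $\sum_{j\le m}p_j$ is $\gtrsim1$ at $u$ and $O_n(\Theta^{-1/D})$ at $v$. Its norm is $\lesssim1$, so $\|u-v\|\gtrsim1$.

The dimensions are complementary. Hence $R^n=U_m\oplus V_{m+1}$ with projections of norm $\lesssim1$. It follows that $E_m:=U_m\cap V_m$ is a grading, each $\Pi_m$ being the difference of two consecutive projections. After a further change of variables $R$ with $\|R\|,\|R^{-1}\|\lesssim1$, the $E_m$ are coordinate subspaces.

*The reduced mapping.* By (5), $\|A_\lambda^{-1}\delta_\lambda\|\lesssim1$ for $\lambda=\Theta^{\pm1}$. Since the frames $(0,A_\lambda,\lambda)$ are round, $\|\mathcal R_\lambda\bar G\|\lesssim1$ for these two values. Group the monomials of $\bar G$ as $\bar G=\sum_{j\in Z}Q_j$, where $\mathcal R_\lambda Q_j=\lambda^{j/L}Q_j$. Then $\|Q_j\|\lesssim\Theta^{-|j|/L}$. Put $Q:=Q_0$.

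If $(\rho^Lt,\rho^{-L}t)$ lies in the gap, both $\bar G$ and $\mathcal R_t\bar G$ equal $Q+O_n(\rho)$. The latter is the reduced mapping of the frame $(0,\delta_t,t)$. So this frame is round and satisfies (a).

*Critical levels of the second kind.* Let the columns of $Y$ be a basis of the subspace $\mathcal L$ at level 1. For the frame $(0,\delta_t,t)$ with $t=e^r$, the corresponding subspace is the range of $e^{-r\Xi}Y$. Let $P_r$ be the orthogonal projection onto it. The matrix $\Xi$ is diagonal with entries in $[0,1]\cap L^{-1}Z$. By the Cauchy–Binet formula,

$$\omega(r):=\det(Y^Te^{-2r\Xi}Y)=\sum_{j=0}^{nL}a_je^{-2rj/L},\qquad a_j\ge0 .$$

Differentiating $\ln\omega$ twice in both expressions gives, with the Frobenius norm,

$$\|(I-P_r)\Xi P_r\|_F^2=L^{-2}\,\mathrm{Var}(j),$$

where $j$ has probabilities $a_je^{-2rj/L}/\omega(r)$.

The index of the largest term changes at most $nL$ times as $r$ varies. We add the corresponding levels to $\mathcal E$. Doing so for every gap gives $O(n^2)$ levels in total. If none lies in $(\rho^Lt,\rho^{-L}t)$, one term exceeds each of the others by a factor of at least $\rho^{-2}$. The variance is then $\lesssim\rho^2$, which proves (b) for $(0,\delta_t,t)$.

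By (4) and the opening remark, (a) and (b) hold for every round frame with this center and level. □

## 3 Solution of strongly monotone equations

Let $\nu\ge2$ be an integer. We say that a mapping has *size* $\nu$ if it has the form

$$F(x)=\tilde F(x)+K^{-j}\|x\|^{D-2}x,$$

where $j\in\{0,\dots,\nu\}$, $\deg\tilde F\le D-2$, $\|\tilde F\|\le K^\nu$, and $\tilde F$ is strongly monotone with modulus $K^{-\nu}$. It then also has every larger size. The last term is monotone and serves to provide a first round frame.

In this section $F$ has size $\nu$ and $x^*$ is its zero. For a frame $(x,A,t)$, put

$$y^*:=A^{-1}(x^*-x),\qquad\Phi(y):=(I+S)^{-1}G(y).$$

The frame is *admissible* if $\|h\|\le1$, $H\succeq I/K_0$ and $\|\Phi(0)\|\le1$. This can be tested with $\mathrm{poly}(n)$ operations.

**Lemma 3.1** *In a round frame the following hold.*

(a) *$\|\Phi-\Phi(0)\|\lesssim1$.*

(b) *If $\|y\|\lesssim1$ and $\|\Phi(y)\|\lesssim1$, then $\|y-y^*\|\lesssim\|\Phi(y)\|^{1/D}$. In particular, $\|y^*\|\lesssim1$ in an admissible frame.*

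(c) *If $\|y^*\|\lesssim K^{-1/D}$, Procedure 1 makes the frame admissible.*

**Proof.** Since $S$ is skew-symmetric, $(I+S)^{-1}$ and $(I+S)^{-1}S$ have norm at most 1. This gives (a).

For (b), put $r:=\Phi(y)$ and $e:=y^*-y+r$. The vector $G(y-r)=r+\bar G(y-r)-\bar G(y)$ has norm $\lesssim\|r\|$. Hence $\sigma(y-r,e)=-\langle G(y-r),e\rangle\lesssim\|r\|\|e\|$. Lemma 2.2 (b) gives $\min\{\|e\|,\|e\|^{D-1}\}\lesssim\|r\|$, and (b) follows.

In (c), the bound on $y^*$ persists after rounding by (4). Then (a) and $\Phi(y^*)=0$ give $\|\Phi(0)\|\lesssim K^{-1/D}$. □

**Procedure 2.** (Short step) Repeat the following $\log K$ times.

**Step 1:** Starting from $y^0=0$, compute $y^{j+1}:=y^j-(KI+S)^{-1}G(y^j)$ for $j<K^2$.

**Step 2:** Replace the frame by the result of Procedure 1 applied to $(x+Ay^{K^2},A,t/2)$.

**Lemma 3.2** *Procedure 2 turns an admissible frame at level $t$ into one at level $t/K$, using $\mathrm{poly}(n)$ operations.*

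**Proof.** Put $e^j:=y^j-y^*$ and $\Delta^j:=\bar G(y^j)-\bar G(y^*)$. Then $e^{j+1}=(KI+S)^{-1}(Ke^j-\Delta^j)$. By Lemma 2.2 (b), there are $a\gtrsim1$ and $b\lesssim1$, with $b>\|e^0\|^2$, such that

$$\|e^{j+1}\|^2\le\|e^j-\Delta^j/K\|^2\le\|e^j\|^2-a\|e^j\|^D/K+b/K^2$$

whenever $\|e^j\|\le\|e^0\|+1$. Let $r:=(2b/(aK))^{1/D}$. While $\|e^j\|\ge r$, the squared error decreases by at least $b/K^2$. So the error falls below $r$ within $K^2$ steps, and afterwards its square never exceeds $r^2+b/K^2$. The iterates thus stay in the stated range, and $\|e^{K^2}\|\lesssim K^{-1/D}$. The frame in Step 2 is round by Lemma 2.2 (a), so Lemma 3.1 (c) applies. □

The long step looks for affine vector fields along which $\Phi$ satisfies a linear differential equation. All such fields vanish at $y^*$, and Proposition 2.1 supplies an approximate one that vanishes nowhere else.

**Procedure 3.** (Long step with integer parameter $\ell\ge1$) Put $\theta:=K^{-\ell}$, $\varepsilon_m:=\theta^{L2^{D-m}}$ for $2\le m\le D$, and $\rho:=\varepsilon_2^{2D}$.

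**Step 1:** Let $\mathcal A$ be the matrix of the linear mapping that sends $(Z,b,C)\in R^{n\times n}\times R^n\times R^{n\times n}$ to the coefficients of
$$\Phi'(y)(Zy+b)-C\Phi(y).$$
Let $(Z_j,b_j,C_j)$ be the columns of $\mathcal B:=\rho(\rho I+\mathcal A^T\mathcal A)^{-1}$. Compute a minimizer $\hat y$ of $\sum_j\|Z_jy+b_j\|^2$.

**Step 2:** Set $\hat P_2:=I$ and $\hat P_{D+1}:=0$. For $m=2,\dots,D-1$, put $\hat f_m(v):=\sigma_m(\hat y,\hat P_mv)$, define a symmetric matrix $\hat B_m$ by
$$\langle u,\hat B_mu\rangle=\|\partial_u\hat f_m\|^2+\|u-\hat P_mu\|^2,$$
and set $\hat P_{m+1}:=\varepsilon_{m+1}(\varepsilon_{m+1}I+\hat B_m)^{-1}$.

**Step 3:** Put $T:=\sum_{m=2}^D\theta^{L/m}(\hat P_m-\hat P_{m+1})$. If $T$ is singular, reject. Otherwise apply Procedure 1 to $(x+A\hat y,AT,\theta^Lt)$, allowing at most $K$ passes. Accept the result if it is admissible, and reject otherwise.

Given $\theta$, this takes $\mathrm{poly}(n)$ operations.

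**Lemma 3.3** *Let $\mathcal E$ be as in Proposition 2.1 with $\bar x=x^*$. If $(x,A,t)$ is admissible, $t_-\le t\le t_+$, and $(\rho^Lt,\rho^{-L}t)$ does not meet $\mathcal E$, then Procedure 3 accepts.*

**Proof.** The frame $(x^*,A,t)$ is round, and its mapping is $G(y^*+v)=S_*v+\bar G_*(v)$ with $\|S_*-S\|\lesssim1$. Apply Proposition 2.1 to this frame.

*The center.* The matrix $X:=(I+S_*)^{-1}(S_*\ \ I)$ has orthonormal rows and kernel $\mathcal L$. By Proposition 2.1 (b), $X\Xi=C_0X+O_n(\rho)$, where $C_0:=X\Xi X^T$. Moreover,

$$\Phi(y^*+v)=JX\binom v{\bar G_*(v)},\qquad J:=I+(I+S)^{-1}(S_*-S).$$

Both $J$ and $J^{-1}=I+(I+S_*)^{-1}(S-S_*)$ have norm $\lesssim1$. Differentiating $\mathcal R_\lambda Q=Q$ at $\lambda=1$ gives $Q'(v)Wv=(I-W^T)Q(v)$. Therefore, as polynomials in $v$,

$$\Phi'(y^*+v)Wv=JX\Xi\binom v{\bar G_*(v)}+O_n(\rho)=JC_0J^{-1}\Phi(y^*+v)+O_n(\rho).$$

So $\zeta:=(W,-Wy^*,JC_0J^{-1})$ satisfies $\|\zeta\|\lesssim1$ and $\|\mathcal A\zeta\|\lesssim\rho$. The singular value decomposition of $\mathcal A$ shows that

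$$\|\mathcal B\|\le1,\qquad\|\mathcal A\mathcal B\|\le\sqrt\rho,\qquad\|\mathcal B\zeta-\zeta\|\le\|\mathcal A\zeta\|/\sqrt\rho\lesssim\sqrt\rho .$$

In particular $\sum_j\zeta_jZ_j=W+O_n(\sqrt\rho)$. Since $\|W^{-1}\|\lesssim1$, we obtain

$$\sum_j\|Z_jv\|^2\gtrsim\|v\|^2\quad\text{for all }v.\tag{6}$$

Fix $j$, and solve $\dot y=Z_jy+b_j$, $y(0)=y^*$, on $[0,1]$. Along this curve $\|y\|\lesssim1$, and $\varphi:=\Phi(y)$ satisfies $\dot\varphi=C_j\varphi+O_n(\sqrt\rho)$ with $\varphi(0)=0$. As $\|C_j\|\le1$, we get $\|\varphi(1)\|\lesssim\sqrt\rho$. Lemma 3.1 (b) then gives $\|y(1)-y^*\|\lesssim\varepsilon_2$. On the other hand,

$$y(1)-y^*=\Bigl(\int_0^1e^{rZ_j}dr\Bigr)(Z_jy^*+b_j),$$

and the integral is within $e-2<1$ of $I$, because $\|Z_j\|\le1$. Hence $\|Z_jy^*+b_j\|\lesssim\varepsilon_2$ for all $j$. With (6), this yields

$$\|\hat y-y^*\|\lesssim\varepsilon_2.\tag{7}$$

Consequently the reduced mapping of $G(\hat y+\cdot)$ is $Q+O_n(\varepsilon_2)$.

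*The shape.* Let $P_m$ be the orthogonal projection onto $V_m:=E_m\oplus\cdots\oplus E_D$. We show by induction that $\|\hat P_m-P_m\|\lesssim\varepsilon_m$. This is clear for $m=2$.

Put $q(v):=\langle Q(v),v\rangle$. Then $q(\delta_\lambda v)=\lambda q(v)$, and $q\gtrsim1$ on the unit sphere. Define $f_m$ and $B_m$ as in Step 2, with $q$ and $P_m$ in place of $\sigma(\hat y,\cdot)$ and $\hat P_m$. In coordinates adapted to the grading, a monomial of degree $m$ on $V_m$ can scale by $\lambda$ only if it involves $E_m$ alone. Hence $f_m(v)=q(\Pi_mP_mv)$, and $B_m$ vanishes on $V_{m+1}$.

If $a:=\Pi_mP_mu\ne0$, then $\partial_uf_m(a/\|a\|)=m\|a\|\,q(a/\|a\|)\gtrsim\|a\|$. Thus, for all $u$,

$$\langle u,B_mu\rangle\gtrsim\|\Pi_mP_mu\|^2+\|u-P_mu\|^2\ge\tfrac12\mathrm{dist}(u,V_{m+1})^2 .$$

It follows that $\varepsilon_{m+1}(\varepsilon_{m+1}I+B_m)^{-1}=P_{m+1}+O_n(\varepsilon_{m+1})$. By induction, $\|\hat B_m-B_m\|\lesssim\varepsilon_m=\varepsilon_{m+1}^2$. Both matrices are positive semidefinite, so the resolvent identity completes the induction.

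*The new frame.* Let $T_0$ be defined like $T$, with $P_m$ in place of $\hat P_m$, and let $\lambda:=\theta^L$. Then

$$\delta_\lambda^{-1}T_0=\sum_{j\ge m}\lambda^{\frac1m-\frac1j}\Pi_j(P_m-P_{m+1}),\qquad T_0^{-1}\delta_\lambda=\sum_{j\ge m}\lambda^{\frac1m-\frac1j}(P_j-P_{j+1})\Pi_m ,$$

and both have norm $\lesssim1$. Also $\|T-T_0\|\lesssim\lambda$ and $\|\delta_\lambda^{-1}\|\lesssim\lambda^{-1/2}$. Hence $T=\delta_\lambda R$ with $\|R\|,\|R^{-1}\|\lesssim1$. The reduced mapping of the frame in Step 3 is

$$\lambda^{-1}T^TQ(Tv)+O_n(\varepsilon_2/\lambda)=R^TQ(Rv)+O_n(\theta)=R^T\bar G_*(Rv)+O_n(\theta).$$

Since $\theta\le1/K$, this frame is round. By (7), its zero $T^{-1}(y^*-\hat y)$ has norm $\lesssim\lambda^{-1/2}\varepsilon_2\le\theta$. Lemmas 2.3 and 3.1 (c) finish the proof. □

**Theorem 3.1** *Let $F$ have size $\nu$. Each of the following can be computed with $\mathrm{poly}(n)\log\nu$ operations:*

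(a) *a point $x$ with $\|x-x^*\|\le K^{-\nu}$ and $\|F(x)\|\le K^{-\nu}$;*

(b) *a round frame $(\hat x,A,K^{-s})$, for a given $\hat x$ with $\|\hat x\|\le K^\nu$ and a given integer $s$ with $|s|\le\nu$.*

**Proof.** We have $\|x^*\|\le K^\nu\|F(0)\|\le K^{2\nu}$. Put $t_+:=K^{3D\nu-j}$. The frame $(0,K^{3\nu}I,t_+)$ has the mapping $\|y\|^{D-2}y$ plus a monotone mapping of norm at most $K^{-\nu}$. It is round and $\|y^*\|\le K^{-\nu}$, so Procedure 1 makes it admissible.

Let the target level $t_-<t_+$ be a power of $K$ with $\log_K(t_+/t_-)=O(\nu)$. Start with $\ell=1$ and repeat the following until the level is $t_-$. Try Procedure 3, and count it as rejected if it would pass $t_-$.

- If it is accepted, take the new frame and double $\ell$.
- If it is rejected and $\ell>1$, halve $\ell$.
- If it is rejected and $\ell=1$, execute Procedure 2.

All frames kept are admissible. By Lemma 3.3, a rejection occurs only when $\log_Kt$ is within $O(\ell)$ of $\log_Kt'$ for some $t'\in\mathcal E$. Between two rejections with the same $\ell$, there is an accepted step with parameter $\ell/2$, or a short step if $\ell=1$. Either lowers $\log_Kt$ by at least $\ell$. Hence each value of $\ell$ is rejected $O(|\mathcal E|)$ times.

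There are $O(\log\nu)$ values of $\ell$, and acceptances exceed rejections by $O(\log\nu)$. So the target is reached in $O(n^2\log\nu)$ steps. The numbers $K^{-\ell}$ are obtained by squaring and stored.

In the last frame, $K^{-\nu}\|x-x^*\|^2\le t_-\sigma(0,y^*)\lesssim t_-$. Since $F$ has Lipschitz constant $K^{O(\nu)}$ on the unit ball around $x^*$, a target $t_-=K^{-O(\nu)}$ gives (a). For (b), apply the method to $F-F(\hat x)$, which has size $O(\nu)$, with target $K^{-s}$. Moving the final center to $\hat x$ preserves roundness, by Lemmas 3.1 (b) and 2.2 (a). □

## 4 Solution of the complementarity subproblems

In this section $F$ has size $\nu$, and $x^*$ denotes the solution of NCP($F$). For $z=(x,w)\in R^{2n}$, put $g(z):=\langle x,w\rangle$. Let $i'=i\pm n$ be the index paired with $i\in\{1,\dots,2n\}$, and let $[z,\tilde z]:=\sum_{i=1}^{2n}z_i\tilde z_{i'}$. Then

$$g(z+\tilde z)=g(z)+[z,\tilde z]+g(\tilde z).$$

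We write $z(x):=(x,F(x))$ and $z^*:=z(x^*)$.

A *box of depth $s$* is a vector $a\in Z^{2n}$ with $a_i+a_{i'}=s$ for all $i$. It is *valid* if $z_i^*\le K^{-a_i}$ for all $i$. A box defines scaled variables and a scaled mapping by

$$\xi_i:=K^{a_i}x_i,\qquad\Psi_i(\xi):=K^{a_{i'}}F_i(x)\qquad(i\le n).$$

A *trial point* of the box is a point $x$ with $\|\xi+\Psi(\xi)\|\le1$. In the original variables, the equation $\xi+\Psi(\xi)=u$ is a proximal equation for $F$ with a positive diagonal metric. It can therefore be solved by Theorem 3.1.

The iteration in the next lemma is the Peaceman–Rachford method [9].

**Lemma 4.1** *Let $a$ be a valid box of depth $s$.*

(a) *Every trial point $x$ satisfies $g(z(x)-z^*)\le nK^{-s}$.*

(b) *Let $u^0:=0$. For $0\le j<K^5$, let $\xi^j$ satisfy $\|\xi^j+\Psi(\xi^j)-u^j\|\le K^{-5}$, and put $u^{j+1}:=|\xi^j-\Psi(\xi^j)|$. Then $\|u^j\|\lesssim1$, and one of the corresponding points $x^j$ satisfies $g(z(x^j)-z^*)\le2nK^{-s-5}$.*

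**Proof.** By complementarity and validity, $u^*:=\xi^*+\Psi(\xi^*)=|\xi^*-\Psi(\xi^*)|$ has norm at most $\sqrt n$. The absolute value is nonexpansive, so for every $\xi$,

$$\bigl\|\,|\xi-\Psi(\xi)|-u^*\bigr\|^2\le\|\xi+\Psi(\xi)-u^*\|^2-4K^sg(z(x)-z^*).\tag{8}$$

This gives (a), since $(1+\sqrt n)^2\le4n$. In (b), inequality (8) and monotonicity give $\|u^j-u^*\|\le\sqrt n+jK^{-5}$. Summing (8) then yields

$$4K^s\sum_jg(z(x^j)-z^*)\le n+2(\sqrt n+1)\le5n .\qquad\square$$

Conversely, a point with small $g(z(x)-z^*)$ yields a deep valid box. This is the only place where linear programs are used.

**Procedure 4.** (Test of a point $\hat x$ with integer length $\ell\ge1$, given a valid box $a$ of depth $s$)

**Step 1:** Put $t:=K^{-s-\ell-4}$ and $\hat z:=z(\hat x)$. Compute a round frame $(\hat x,A,t)$ for $F$ by Theorem 3.1 (b).

**Step 2:** Let $\mathcal Z$ be the polytope of all points
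$$z=\hat z+\bigl(Ay,\ tA^{-T}(Sy+u)\bigr)\tag{9}$$
that satisfy
$$\|y\|_\infty,\|u\|_\infty\le K_1,\qquad z\ge0,\qquad g(\hat z)+[\hat z,z-\hat z]\le nt .$$
If $\mathcal Z$ is empty, reject. Otherwise compute $m_i:=\max\{z_i\mid z\in\mathcal Z\}$ for $i=1,\dots,2n$.

**Step 3:** Let $e_i$ be the largest integer in $[0,\ell]$ such that $e_i=0$ or $m_{i'}\ge K^{a_i+e_i+1}t$. If $e_i+e_{i'}<\ell$ for some $i$, reject. Otherwise lower the $e_i$ to nonnegative integers with $e_i+e_{i'}=\ell$, and accept.

**Lemma 4.2** *If Procedure 4 accepts, then $a+e$ is a valid box of depth $s+\ell$. It accepts whenever $g(\hat z-z^*)\le2nt$.*

**Proof.** Formula (9) defines affine coordinates $(y,u)$ on $R^{2n}$. In them the graph of $F$ is $u=\bar G(y)$, and

$$g(z-\tilde z)=t\langle y-\tilde y,u-\tilde u\rangle .$$

Let $(y^*,\bar G(y^*))$ be the coordinates of $z^*$.

We prove the second assertion first. The operator $F+\partial(-t\sum_i\ln x_i)$ is maximal monotone and strongly monotone, so it has a zero. Thus the graph of $F$ contains a point $z^t>0$ with $z^t_iz^t_{i'}=t$ for all $i$. It satisfies $g(z^t-z^*)=nt-[z^t,z^*]\le nt$. If $g(\hat z-z^*)\le2nt$, we therefore have

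$$\sigma(0,y^*)\le2n,\qquad\sigma(y^*,y^t-y^*)\le n .$$

Two applications of Lemma 2.2 (b) give $\|y^*\|\lesssim1$ and $\|y^t\|\lesssim1$, and hence $\|\bar G(y^t)\|\lesssim1$. We choose $K_1$ larger than these bounds. By monotonicity,

$$g(\hat z)+[\hat z,z^t-\hat z]=g(z^t)-g(z^t-\hat z)\le nt .$$

So $z^t\in\mathcal Z$ and $m_im_{i'}\ge t$. The integers $\tilde e_i:=\lfloor\log_K(m_{i'}/t)\rfloor-a_i-1$ then satisfy $\tilde e_i+\tilde e_{i'}\ge\log_K(1/t)-s-4=\ell$. Clipping them to $[0,\ell]$ preserves this inequality, so the procedure accepts.

Now let $\hat x$ be arbitrary and $z\in\mathcal Z$. Then $g(z)\le nt+nK_1^2t$. Moreover,

$$-g(z-z^*)/t=-\sigma(y,y^*-y)+\langle y^*-y,u-\bar G(y)\rangle\lesssim1 .$$

The last bound holds however large $y^*$ is, because $\|y\|,\|u\|\lesssim1$ and $\sigma(y,\cdot)$ grows at least quadratically by Lemma 2.2 (b). Hence $[z,z^*]=g(z)-g(z-z^*)\le Kt$. All terms of $[z,z^*]$ are nonnegative, so $m_{i'}z_i^*\le Kt$. Together with the validity of $a$, this gives $z_i^*\le K^{-a_i-e_i}$. □

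**Procedure 5.** (Solution of NCP($F$))

**Step 1:** Set $a_i:=-2D\nu$ for all $i$ and go to Step 3.

**Step 2:** For $\ell'=2\ell,\ell,\ell/2,\dots,1$, form a tentative box by adding $\ell'+4$ to $a_i$ for $i\in\mathcal I$. Compute a trial point of the tentative box, and test it by Procedure 4 with the box $a$ and length $\ell'$. At the first acceptance go to Step 4. If all are rejected, go to Step 3.

**Step 3:** Test the points of Lemma 4.1 (b) with length 1 until one is accepted.

**Step 4:** Let $\ell$ be the accepted length, and set $a:=a+e$. Form $\mathcal I$ by choosing from each pair $\{i,i'\}$ one index with $e_i\ge\ell/2$. If the depth exceeds $3\nu$, output a trial point of $a$. Otherwise go to Step 2.

**Theorem 4.1** *Let $F$ have size $\nu$. Procedure 5 outputs a point $x$ with $\|x-x^*\|\le K^{-\nu}$. It uses $\mathrm{poly}(n)(\log\nu)^2$ operations and $\mathrm{poly}(n)\log\nu$ linear programs with $2n$ variables and $6n+1$ constraints.*

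**Proof.** From $K^{-\nu}\|x^*\|^2\le-\langle F(0),x^*\rangle$ we get $\|x^*\|\le K^{2\nu}$, and then $\|F(x^*)\|\le K^{2D\nu}$. So the first box is valid. By Lemmas 4.1 and 4.2, the box $a$ remains valid and Step 3 always succeeds. The output satisfies $K^{-\nu}\|x-x^*\|^2\le nK^{-3\nu-1}\le K^{-3\nu}$, as required.

Put $\bar\nu:=(4D+3)\nu$ and

$$r_i:=\min\{-\log_Kz_i^*,\ \bar\nu-2D\nu\}-a_i,\qquad\mathcal U:=\sum_{i=1}^{2n}\log(1+r_i),$$

where $-\log_K0=\infty$. Before the final update, $0\le r_i\le\bar\nu$ and no $r_i$ increases. Hence $\mathcal U$ is nonincreasing and $0\le\mathcal U=O(n\log\nu)$.

Suppose that an execution of Step 2 has exactly $k\ge1$ rejections. The last rejected length is $\ell'=2^{2-k}\ell\ge1$. Its tentative box has depth $s+\ell'+4$, and by Lemmas 4.1 (a) and 4.2 this box is not valid. So some $i\in\mathcal I$ has $r_i<\ell'+4$, and thus $1+r_i\le6\ell'$. The preceding Step 4 lowered this $r_i$ by at least $\ell/2=2^{k-3}\ell'$. That step therefore lowered $\mathcal U$ by at least

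$$\log(1+2^k/48),$$

which is bounded below by a positive constant times $k$. Consequently Step 2 has $O(n\log\nu)$ rejections in total.

In a round with $k\ge0$ rejections in Step 2, the accepted length is at least $2^{1-k}$ times the previous one. Lengths never exceed $2\bar\nu$. Hence there are $O(n\log\nu)$ rounds, and $\mathrm{poly}(n)\log\nu$ points are computed and tested.

All exponents of $K$ that occur are $O(\nu)$. In the original variables, each equation to be solved has size $O(\nu)$ and requires a residual $K^{-O(\nu)}$. Each tested point has norm at most $K^{O(\nu)}$. By Theorem 3.1, each equation and each frame costs $\mathrm{poly}(n)\log\nu$ operations. Powers of $K$ and the integers $e_i$ are found within the same bound by repeated squaring and binary search. □

## 5 Algorithm and its genuine superlinear convergence

We return to an arbitrary monotone polynomial mapping $F$ of degree at most $d$.

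**Algorithm 1**

**Step 1:** Choose $x^0\in R^n$. Set $\nu_{-1}:=2$ and $k:=0$.

**Step 2:** Let $\nu_k$ be the least power of 2 such that $\nu_k\ge\nu_{k-1}^2$ and $K^{\nu_k}\ge\|F\|^2+\|x^k\|^2+n+1$. Set $c_k:=K^{-\nu_k}$.

**Step 3:** Obtain $x^{k+1}$ by applying Procedure 5 to the mapping
$$F^k(x)+K^{-3D\nu_k}\|x\|^{D-2}x,\tag{10}$$
which has size $3D\nu_k$.

**Step 4:** Set $k:=k+1$ and return to Step 2.

For the equation $F(x)=0$, Step 3 uses Theorem 3.1 (a) in place of Procedure 5.

**Lemma 5.1** *In both versions, $\|x^{k+1}-P_k(x^k)\|\le c_k$.*

**Proof.** Let $\tilde x$ be the exact solution for the mapping (10). Since $\|F^k\|\le K^{\nu_k}$, we have $\|\tilde x\|\le K^{2\nu_k}$. Strong monotonicity of $F^k$ gives

$$\|\tilde x-P_k(x^k)\|\le c_k^{-1}K^{-3D\nu_k}\|\tilde x\|^{D-1}\le c_k^{D+1}.$$

Also $\|x^{k+1}-\tilde x\|\le c_k^{3D}$, and the claim follows. □

We can now prove the main result. The number $M$ in it is not an input of the algorithm.

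**Theorem 5.1** *Fix $d$. Let $F$ be a polynomial mapping of degree at most $d$ that is monotone on $R^n$, and suppose that NCP($F$) has a solution $\bar x$. Let $M\ge4$ bound $\|F\|$, $\|x^0\|$ and $\|\bar x\|$.*

(a) *The sequence generated by Algorithm 1 converges to a solution $x^\infty$.*

(b) *For every $\varepsilon\in(0,1]$, an iterate with $\|\min\{x^k,F(x^k)\}\|\le\varepsilon$ is reached after a total of*
$$\mathrm{poly}(n)\bigl(\log\log(M/\varepsilon)\bigr)^2\ \text{ operations and }\ \mathrm{poly}(n)\log\log(M/\varepsilon)\ \text{ linear programs},$$
*each program having $O(n)$ variables and constraints. All later iterates satisfy the same inequality.*

(c) *For all sufficiently small $\varepsilon$, with a threshold depending on $F$ and $x^0$, the same holds for the inequality $\|x^k-x^\infty\|\le\varepsilon$.*

*For a solvable equation $F(x)=0$, with residual $\|F(x^k)\|$, these statements hold with $\mathrm{poly}(n)\log\log(M/\varepsilon)$ operations and no linear programs.*

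**Proof.** Since $\sum_kc_k\le1$, item (a) follows from Lemma 5.1 and Theorem 2.1. For every solution $x$ we also have

$$\|x^{k+1}-x\|\le\|x^k-x\|+c_k.\tag{11}$$

So all points $x^k$ and $P_k(x^k)$ have norm $O(M)$.

At $P_k(x^k)$ the residual for $F^k$ vanishes. The residual for $F$ is therefore at most $c_k\|P_k(x^k)-x^k\|$ there. By Lemma 5.1,

$$\|\min\{x^{k+1},F(x^{k+1})\}\|\le(nM)^{O(1)}c_k.\tag{12}$$

This is at most $\varepsilon$ once $\nu_k\ge C\log(nM/\varepsilon)$, for a suitable $C=O(1)$. By Step 2, the first such $\nu_k$ is $O(\log^2(nM/\varepsilon))$. The numbers $\log\nu_k$ at least double at each iteration. Hence the sum of the cost bounds of Theorem 4.1 is at most a constant times the last one. The dependence on $n$ inside the logarithms is absorbed by $\mathrm{poly}(n)$, and (b) follows.

Let $\bar X$ be the solution set. On a ball containing the iterates, the Łojasiewicz inequality [4, Corollary 2.6.7] bounds $\mathrm{dist}(x,\bar X)$ by a constant times a power $\gamma\in(0,1]$ of the residual. By (11) and (12), for large $k$,

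$$\|x^{k+1}-x^\infty\|\le2\,\mathrm{dist}(x^{k+1},\bar X)+\sum_{j>k}c_j\le c_k^{\gamma/2}.$$

The first $k$ with $\nu_k\ge(2/\gamma)\log(1/\varepsilon)$ has $\log\nu_k\le3\log\log(1/\varepsilon)$ when $\varepsilon$ is small. This proves (c). For equations, use Theorem 3.1 (a) in place of Theorem 4.1. □

**Remark 5.1** If the linear programs are solved by Theorem 2.2, the first bound in (b) counts all the work. After $N$ operations, with $N$ large, the current iterate is then within $2^{-2^{\sqrt N/\mathrm{poly}(n)}}$ of $x^\infty$. The convergence is thus R-superlinear in the total number of operations.

**Remark 5.2** For equations, the dependence on $\varepsilon$ is optimal among algorithms with finitely many rational constants. Applied to $F(x)=x^3-2$ from $x^0=0$, such an algorithm produces in $N$ operations only rationals of height $2^{O(2^N)}$. By Liouville's inequality, its error is at least $2^{-O(2^N)}$.

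Since the accuracy enters only through its double logarithm, we can afford enough accuracy to separate algebraic numbers from zero.

**Theorem 5.2** *Fix $d$. Let $F$ be monotone on $R^n$, of degree at most $d$, with integer coefficients of at most $\tau\ge2$ bits. With $\mathrm{poly}(n)(\log\tau)^2$ operations and $\mathrm{poly}(n)\log\tau$ linear programs with $O(n)$ variables and constraints, one can decide whether NCP($F$) is solvable. If it is, the same work determines, for the least-norm solution $x^*$, the three sets*

$$\{i\mid x_i^*>0\},\qquad\{i\mid F_i(x^*)>0\},\qquad\{i\mid x_i^*=F_i(x^*)=0\}.$$

**Proof.** We use the following consequence of quantifier elimination [3, Theorem 14.16] and Cauchy's root bound. There is an integer $\beta=2^{O(n^2)}$ with this property. Let a subset of the real line be defined by a formula with at most two blocks of $O(n)$ quantified variables, and with integer polynomials of degree at most $D$ and coefficients of at most $\tau'$ bits. Then its nonzero boundary points have absolute values in $[2^{-\tau'\beta},2^{\tau'\beta}]$.

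Put $B:=2^{\tau\beta}$. In the solvable case, each coordinate of $z^*=(x^*,F(x^*))$ is defined by such a formula. So it is either zero or lies in $[1/B,B]$.

Let $x(c)$ solve NCP($F+cI$). As $c\downarrow0$, it tends to $x^*$ if the problem is solvable, and its norm tends to infinity otherwise [7, Section 12.2]. In these two cases consider, respectively, the sets

$$\{c>0\mid\|z(x(c))-z^*\|_\infty\le1/(8B)\},\qquad\{c>0\mid\|x(c)\|_\infty\ge B+3\}.$$

The relevant set contains all small $c>0$ and has a description as above with $\tau'=O(\tau\beta)$. It therefore contains every positive $c\le2^{-C\tau\beta^2}$, for some $C=O(1)$.

Execute Step 3 of Algorithm 1 once from $x^0=0$, with $c_0=K^{-\nu_0}$ and $\nu_0$ a sufficiently large constant multiple of $\tau\beta^2$. Then $\log\nu_0=O(n^2+\log\tau)$, so Theorem 4.1 gives the stated cost. By Lemma 5.1, the output $x$ lies within $c_0$ of $x(c_0)$.

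If the problem is unsolvable, then $\|x\|_\infty\ge B+2$. If it is solvable, then $\|z(x)-z^*\|_\infty\le1/(4B)$, because $F$ has Lipschitz constant $(nB)^{O(1)}$ on $\{y\mid\|y\|_\infty\le B+1\}$. Thus the problem is solvable exactly when $\|x\|_\infty\le B+1$. In that case, $z_i^*>0$ exactly when $z_i(x)>1/(2B)$. □

In particular, Theorem 5.2 decides whether the least-norm solution is strictly complementary. Our proofs use monotonicity on the whole space, and they do not cover mappings that are monotone only on $R^n_+$. We do not know whether the square in Theorem 5.1 (b) can be removed.
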